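\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\SB}{\mathsf B}
\newcommand{\SD}{\mathsf D}
\allowdisplaybreaks[1]

\begin{document}
\title{Derivative Lower Bounds for Global Output Lifting in Invertible Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear plant with globally regular inversion follows every compatible smooth reference if finitely many output derivatives bound its state. The inverse feedback may use fewer derivatives than this bound, which raises the question of whether the others are needed. We prove that they are, and that neither the dimension nor the relative degree limits their number. For every $N\ge2$ we give a polynomial plant with three states and relative degree one that is weakly uniformly zero-state detectable of order $N$, with exponential decay and linear gain. This plant has a periodic $C^{N-1}$ reference that no controller tracks exactly, from any initial state and after any transient. The least state peak compatible with a small tracking error $\varepsilon$ has order $\varepsilon^{-1/(4N-1)}$. With at most two states and globally regular inversion, detectability of any order implies order one. We also give one polynomial plant, with five states and two inputs, that tracks every smooth reference but has an untrackable $C^k$ reference for each finite $k$. Finally, for each $N\ge1$ we characterize the $C^1$ references that lift from all compatible states in all plants of relative degree one with a state bound of order $N$.
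\end{abstract}
\begin{IEEEkeywords}
Nonlinear systems, inversion, detectability, output tracking, input-to-state stability, finite escape.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{xact} tracking requires a reference that the plant can produce. For a linear system with one input and one output, the relative degree determines how many derivatives the reference must have \cite{ZZ}. Nonlinear inversion \cite{Hirschorn,Singh} gives a similar answer for short times. If the inversion algorithm is regular and stops after $K$ steps, it computes the input from the state and $K$ reference derivatives. On a prescribed interval one must also keep the internal state from escaping.

Liu \cite{Liu} recently obtained global lifts from a state bound involving some finite number $N$ of output derivatives. Under this bound and globally regular inversion, every compatible $C^\infty$ reference is the output of a trajectory. Surjectivity of the output-derivative map and exact tracking after a prescribed time follow. The bound weakens the weak uniform zero-state detectability of \cite{LMS,Liberzon}, whose order $N$ is also left free. Thus the controller in \cite[Cor.~2]{Liu} uses $K$ derivatives, its uniform bounds require $\max\{K,N\}$ derivatives, and the references are assumed to have infinitely many. One may hope to replace the last two numbers by $K$, or at least by a function of the state dimension. This is possible for linear plants and for global normal forms with input-to-state stable (ISS) internal dynamics \cite{LMS}.

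The closest earlier obstruction is due to Angeli, Sontag, and Wang \cite{ASW}. They introduced ISS with respect to $k$ input derivatives, written $\mathrm D^k$ISS, and gave a planar system that is $\mathrm D^1$ISS but not ISS. Coffman and Ullrich \cite{CU} had shown that a continuous coefficient can cause finite escape in a superlinear oscillator, although a coefficient of locally bounded variation cannot. Both examples separate order zero from order one, and inversion already uses the first derivative. Higher smoothness of the forcing matters for long-time boundedness of Hamiltonian oscillators \cite{LL,LY}. We know of no earlier separation of two positive orders of detectability or of $\mathrm D^k$ISS.

We prove that no such reduction holds in general. For each $N\ge2$, an explicit polynomial plant on $\R^3$ with $K=1$ is detectable of order $N$ and violates even the state bound of order $N-1$. Moreover, one $C^{N-1}$ reference is not the output of any of its trajectories, so the obstruction applies to all controllers, including those with preview. Three is the least dimension in which a detectable plant with globally regular inversion can behave this way. Letting a second output play the role of $N$ gives a single polynomial plant that lifts all smooth references and satisfies no state bound of finite order. We also find the exact class of references to which the lifting theorem extends when $N$ is fixed.

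The internal dynamics of the polynomial plants act as a ratchet. The internal state can grow only by turning, and each half turn requires a sign change of the output. A bound on a high derivative limits the rate of these sign changes. This step uses the classical relation between oscillation and divided differences, compare \cite{LP}. Escape is produced by ever smaller and faster oscillations, an idea that goes back at least to \cite{CU}.

Section~\ref{sec:setting} fixes the setting and defines the plants. Section~\ref{sec:main} states the results, which are proved in Sections~\ref{sec:bounds}--\ref{sec:class} and the Appendix. Section~\ref{sec:feedback} gives consequences for Lyapunov certificates and controller order.

\noindent\textit{Notation.} Smooth means $C^\infty$. The norm $|\cdot|$ is Euclidean, $\|v\|_I\triangleq\sup_I|v|$, and $j^Ny\triangleq(y,\dot y,\ldots,y^{(N)})$. For a compact interval $I$, the space $W^{N,\infty}(I)$ consists of the $C^{N-1}$ functions with Lipschitz $(N-1)$st derivative. We write $D^+$ for the upper right Dini derivative and use the standard comparison classes $\Kinf$ and $\KL$.

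\section{System Description and Assumptions}\label{sec:setting}
\subsection{Inversion and state bounds}
We consider smooth plants
\begin{equation}\label{eq:plant}
 \dot x=f(x)+G(x)u,\qquad y=h(x),
\end{equation}
with $x\in\R^n$ and $u,y\in\R^m$. Unless stated otherwise, a trajectory may have any locally integrable input. A \emph{lift} of a pair $(x_0,r)$ on $[0,\tau]$ is a trajectory on this interval with $x(0)=x_0$ and $y=r$.

\begin{assumption}\label{ass:inv}
The modified inversion algorithm is globally regular with fixed row selection and reaches full input rank after $K$ steps, as in \cite[Assumptions 1 and 2]{Liu}.
\end{assumption}

This assumption provides a smooth inverse input $\mathcal U(x,j^Kr)$. It also provides a compatibility condition for $(x_0,r)$, which involves only $x_0$ and $j^{K-1}r(0)$. Every plant constructed below has the form $\dot y=u$, $\dot\xi=F(\xi,y)$. For these plants the assumption holds with $K=1$, the inverse input is $\dot r$, and compatibility means $y(0)=r(0)$.

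\begin{definition}
The plant has the \emph{state bound of order $N$}, denoted $\SB_N$, if for all $\tau,R,M$ there is a finite $\Omega$ such that, for smooth inputs, $|x(t)|\le\Omega$ whenever $t\le\tau$, $|x(0)|\le R$, and $\|j^Ny\|_{[0,t]}\le M$. It is \emph{weakly uniformly zero-state detectable of order $N$}, denoted $\SD_N$, if there are $\beta\in\KL$ and $\gamma\in\Kinf$ such that, for smooth inputs,
\begin{equation}\label{eq:WUD}
 |x(t)|\le\beta(|x(0)|,t)+\gamma(\|j^Ny\|_{[0,t]})
\end{equation}
as long as the solution exists.
\end{definition}

Clearly $\SD_N$ implies $\SB_N$. Assumption 3 of \cite{Liu} asks for $\SB_N$ with some $N$. We use the following results from that paper.

\begin{lemma}[{\cite[Ths. 1 and 2]{Liu}}]\label{lem:Liu}
Let Assumption~\ref{ass:inv} and $\SB_N$ hold. Each compatible pair with a smooth reference has a smooth lift on $[0,\tau]$, which solves
\begin{equation}\label{eq:inverse}
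 \dot x=f(x)+G(x)\,\mathcal U(x,j^Kr(t)).
\end{equation}
The output-derivative map $T:\R^n\to\R^d$, where $d\le n$ is the sum of the orders at which the outputs are selected, has a smooth global section. It is a diffeomorphism if $d=n$. Under $\SD_N$, the map $T$ and a suitable section both send $0$ to $0$.
\end{lemma}

\subsection{The polynomial plants}
For $z\in\R^2$, put $\kappa\triangleq1+|z|^2$, $Jz\triangleq(-z_2,z_1)$, and $e_1\triangleq(1,0)$. For scalars $a,v$, define
\begin{equation*}
\begin{aligned}
 P(z,a,v)\triangleq{}&-(1+2|z|^2)z+ve_1\\
 &+(z_1^2-z_2^2+avz_2)(z+Jz).
\end{aligned}
\end{equation*}
For an integer $N\ge2$, the plant $\Sigma_N$ has state $(y,z)\in\R^3$, output $y$, and equations
\begin{equation}\label{eq:SN}
 \dot y=u,\qquad \dot z=\kappa P(z,\kappa^{2N},y).
\end{equation}
The plant $\Sigma_\infty$ has state $(y_1,y_2,z,w)\in\R^5$, output $(y_1,y_2)$, and equations
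\begin{equation}\label{eq:Sinf}
\begin{aligned}
 \dot y_1&=u_1,\qquad \dot y_2=u_2,\qquad \dot z=\kappa P(z,w^2,y_1),\\
 \dot w&=1-w+2y_2w\,z^\top P(z,w^2,y_1).
\end{aligned}
\end{equation}
These plants are polynomial, of degrees $4N+5$ and $8$, and are in global normal form.

\section{Main Results}\label{sec:main}
\subsection{Every order occurs in dimension three}
\begin{theorem}\label{thm:N}
For each $N\ge2$ there are constants $C,\tau_N,\varepsilon_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Every trajectory of $\Sigma_N$ with $y\in C^N$ satisfies
\begin{equation}\label{eq:linear}
 |z(t)|\le C\bigl(e^{-t/4}|z(0)|+\|y\|_{[0,t]}+\|y^{(N)}\|_{[0,t]}\bigr).
\end{equation}
In particular, $\SD_N$ holds.
\item[(b)] There is a $\tau_N$-periodic reference $r_N\in C^{N-1}(\R)$, smooth except at one instant per period, that is not the output of any trajectory of $\Sigma_N$ on $[0,\tau_N]$. The bound $\SB_{N-1}$ fails.
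\item[(c)] Let $\Pi(\varepsilon)$ be the infimum of $\|z\|_{[0,\tau_N]}$ over all trajectories with $\|y-r_N\|_{[0,\tau_N]}\le\varepsilon$. For $0<\varepsilon\le\varepsilon_0$,
\[
 C^{-1}\varepsilon^{-1/(4N-1)}\le\Pi(\varepsilon)\le C\varepsilon^{-1/(4N-1)}.
\]
\end{enumerate}
\end{theorem}

By periodicity, no trajectory satisfies $y=r_N$ on a half-line $[\tau,\infty)$. By (c), no bounded trajectory satisfies $y-r_N\to0$.

\begin{remark}
The proof of (c) uses smooth periodic references that converge uniformly to $r_N$ and have uniformly bounded $(N-1)$-jets. Any trajectories tracking them have peaks tending to infinity. Hence the order $\max\{K,N\}$ in the uniform bounds of \cite[Cor.~2]{Liu} cannot be lowered by any choice of controller. The theorem also shows that the planar $z$-subsystem, with $y$ as its input, is $\mathrm D^N$ISS and is not $\mathrm D^{N-1}$ISS. Here \eqref{eq:linear} extends to $W^{N,\infty}$ signals by mollification. Together with the example in \cite{ASW}, this makes the $\mathrm D^k$ISS hierarchy strict at every level.
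\end{remark}

The dimension of $\Sigma_N$ is minimal.

\begin{theorem}\label{thm:plane}
Let $n\le2$ and let Assumption~\ref{ass:inv} hold. If $\SD_N$ holds for some $N$, then $\SD_1$ holds.
\end{theorem}

\subsection{A plant that needs all derivatives}
\begin{theorem}\label{thm:inf}
The zero dynamics of $\Sigma_\infty$ are globally exponentially stable at $(z,w)=(0,1)$, and the following hold.
\begin{enumerate}
\item[(a)] Every compatible pair with a smooth reference has a lift on every finite interval. Every smooth desired output can be tracked exactly, from any initial state, after any prescribed positive time.
\item[(b)] For each $N\ge2$, no trajectory has the periodic $C^{N-1}$ output $(r_N,N)$ on a half-line. The bound $\SB_k$ fails for every $k$.
\end{enumerate}
\end{theorem}

Thus a state bound of finite order is not necessary for complete lifting, even among polynomial plants. Also, complete lifting of smooth references does not imply complete lifting of $C^k$ references for any $k$, even if $k$ may depend on the plant.

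\subsection{The optimal class of references}
\begin{definition}
A map $r:[0,\tau]\to\R^m$ is \emph{left $N$-regular} if for every $t\in(0,\tau]$ there is $s\in[0,t)$ with $r\in W^{N,\infty}([s,t])$.
\end{definition}

\begin{theorem}\label{thm:class}
Let $N\ge1$ and $r\in C^1([0,\tau],\R^m)$.
\begin{enumerate}
\item[(a)] Suppose a plant satisfies Assumption~\ref{ass:inv} and $\SB_N$. If $r$ is $C^K$ and left $N$-regular, then every compatible pair $(x_0,r)$ has a lift on $[0,\tau]$.
\item[(b)] Suppose $r$ is not left $N$-regular. Then there is a smooth plant on $\R^{m+2}$, satisfying Assumption~\ref{ass:inv} with $K=1$ and $\SD_N$, for which some compatible pair $(x_0,r)$ has no lift on $[0,\tau]$.
\end{enumerate}
\end{theorem}

For a left $N$-regular reference, the points near which it fails to be $W^{N,\infty}$ are isolated from the left, so there are only countably many. A reference covered by the lifting theorem for all admissible plants must therefore have derivatives of every order outside a countable set.

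\section{State Bounds for Smooth Outputs}\label{sec:bounds}
Here we prove Theorems~\ref{thm:N}(a) and~\ref{thm:inf}(a).

\subsection{Growth requires oscillation}
Both plants contain the equation
\begin{equation}\label{eq:z}
 \dot z=\kappa P(z,a(t),v(t))
\end{equation}
with continuous $v$ and continuous $a\ge0$. Put $\rho\triangleq|z|$. Since $|z_1^2-z_2^2|\le\rho^2$,
\begin{equation}\label{eq:radial}
 D^+\rho\le\kappa\bigl[-\rho-\rho^3+|v|(1+a\rho^2)\bigr].
\end{equation}
On an interval where $z\ne0$, write $z=\rho(\cos\theta,\sin\theta)$ with a continuous real $\theta$. Direct calculation gives
\begin{align}
 \dot\theta&=\kappa\bigl[\rho^2\cos2\theta+(a\rho-\rho^{-1})v\sin\theta\bigr],\label{eq:angle}\\
 \dot\theta-\dot\rho/\rho&=\kappa\bigl[1+2\rho^2-v(\sin\theta+\cos\theta)/\rho\bigr].\notag
\end{align}
The second identity does not involve $a$. If $\rho\ge1$ and $|v|\le\rho^3/2$, its bracket lies in $[\rho^2,4\rho^2]$, and hence
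\begin{equation}\label{eq:spiral}
 \rho^4\le\frac{d}{dt}(\theta-\log\rho)\le8\rho^4.
\end{equation}

\begin{lemma}\label{lem:rotation}
Let $k\ge1$, $R\ge1$, and $A>0$. Suppose that on $[s,t]$ a solution of \eqref{eq:z} has $\rho\ge R$ and $a\le A$, and that $v\in C^k$ with $|v|\le R^3/2$ and $|v^{(k)}|\le M$. Put $\mu\triangleq(2AM/R)^{1/k}$. Then
\begin{equation}\label{eq:rotation}
 \log\frac{\rho(t)}{\rho(s)}\le(k+1)\pi-(R^4-k\pi\mu)(t-s).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell\ge0$ be the number of points of $\pi/2+\pi\mathbb Z$ in $(\theta(s),\theta(t)]$. Let $s_1<\cdots<s_\ell$ be the first times at which $\theta$ reaches them. At each such time $\dot\theta\ge0$ and $\cos2\theta=-1$, so \eqref{eq:angle} gives
\[
 a\rho v\sin\theta\ge\rho^2-|v|/\rho\ge\rho^2/2.
\]
Therefore the numbers $v(s_i)$ alternate in sign and have magnitude at least $R/(2A)$.

Take a block of $k+1$ consecutive times $s_i$, spanning an interval of length $L$. The divided difference of $v$ on this block is
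\[
 \sum_i\frac{v(s_i)}{\prod_{j\ne i}(s_i-s_j)}.
\]
Its terms have a common sign, so its magnitude is at least $R/(2AL^k)$. It also equals a value of $v^{(k)}/k!$. Thus $\mu L\ge1$.

If $\ell\ge1$, there are $\lfloor(\ell-1)/k\rfloor$ blocks whose spans have disjoint interiors. It follows that $\ell\le k+k\mu(t-s)$, which also holds for $\ell=0$. Hence
\[
 \theta(t)-\theta(s)<(\ell+1)\pi\le(k+1)\pi+k\pi\mu(t-s).
\]
Integrating the lower bound in \eqref{eq:spiral} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:N}(a)}
Fix a trajectory on a compact interval $I$ starting at $0$. All times below lie in $I$. Put
\[
 M\triangleq\|y\|_I+\|y^{(N)}\|_I,\quad c\triangleq(N+1)\pi,\quad\Lambda\triangleq e^{c+1}.
\]
Also put $C_1\triangleq2(8N\pi\Lambda^8)^N$ and $R_M\triangleq\max\{1,C_1M\}$.

Let $R\ge R_M$, so that $|y|\le R^3/2$. If $\rho\le\Lambda^2R$, then $a=\kappa^{2N}\le(4\Lambda^8R^4)^N$. With this value of $A$ and with $k=N$,
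\[
 N\pi\mu=4N\pi\Lambda^8R^4(2M/R)^{1/N}\le R^4/2.
\]
Lemma~\ref{lem:rotation} therefore gives
\begin{equation}\label{eq:band}
 \log\frac{\rho(t)}{\rho(s)}\le c-\frac{t-s}{2}
\end{equation}
whenever $R\le\rho\le\Lambda^2R$ on $[s,t]$.

Suppose $\rho(s)\le\Lambda R$. Then $\rho<\Lambda^2R$ at all later times, because a passage from $\Lambda R$ to $\Lambda^2R$ would give $c+1\le c$ in \eqref{eq:band}. Moreover, if $\rho>R$ on $[s,t]$, then \eqref{eq:band} gives $-(c+1)<c-(t-s)/2$, so $t-s<4\log\Lambda$.

Let $L_j\triangleq\max\{\Lambda^{-j}\rho(0),\Lambda R_M\}$. Apply the second observation inductively with $R=L_j/\Lambda$. As long as $4j\log\Lambda\in I$, it gives $\rho\le L_j$ at some time in $[0,4j\log\Lambda]$. The first observation gives $\rho\le\Lambda L_j$ afterward. Taking $j=\lfloor t/(4\log\Lambda)\rfloor$ yields
\begin{equation}\label{eq:practical}
 \rho(t)\le\Lambda^2\max\{e^{-t/4}\rho(0),\,1,\,C_1M\}.
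\end{equation}

This proves \eqref{eq:linear} if $C_1M\ge1$, or if $t<t_1\triangleq4\log\max\{1,\rho(0)\}$. In the remaining case, $\rho\le\Lambda^2$ from $t_1$ onward. There \eqref{eq:radial} gives $D^+\rho\le-\rho+C_2M$, with $C_2$ depending only on $N$. We also have $\rho(t_1)\le\Lambda^2e^{-t_1/4}\rho(0)$, trivially if $t_1=0$ and by \eqref{eq:practical} otherwise. Hence
\[
 \rho(t)\le\Lambda^2e^{-t/4}\rho(0)+C_2M.
\]
This establishes \eqref{eq:linear}. In particular, $z$ exists as long as a $C^N$ output is prescribed.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:inf}(a)}
When $y=0$, we have $D^+\rho\le-\rho$ and $\dot w=1-w$, which proves the assertion about the zero dynamics.

Along any trajectory of $\Sigma_\infty$, the derivative of $\log\kappa$ is $2z^\top P$. The variable $b\triangleq w\kappa^{-y_2}$ therefore satisfies
\begin{equation}\label{eq:b}
 \dot b=\kappa^{-y_2}-b-\dot y_2\,b\log\kappa.
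\end{equation}
Prescribe a smooth output on $[0,\tau]$, with $|y_2|,|\dot y_2|\le Q$, and consider a maximal solution within this interval. Fix a positive integer $k\ge Q(\tau+2)$. If $\kappa\le\bar\kappa$ on $[0,t]$, then Gronwall's inequality gives $|b|\le(|b(0)|+\tau)\bar\kappa^{Q(\tau+1)}$ there. Consequently,
\begin{equation}\label{eq:w}
 |w|\le(|b(0)|+\tau)\bar\kappa^{k}\quad\text{on }[0,t].
\end{equation}

Suppose $\rho$ is unbounded, and put $\Lambda\triangleq e^{(k+1)\pi+1}$. For large $R$, let $t$ be the first time at which $\rho=\Lambda R$, and let $s$ be the last earlier time at which $\rho=R$. By \eqref{eq:w}, $a=w^2\le C'R^{4k}$ on $[s,t]$, with $C'$ independent of $R$. Apply Lemma~\ref{lem:rotation} with $v=y_1$ and $M=\|y_1^{(k)}\|_{[0,\tau]}$. Then $\mu=O(R^{4-1/k})$, so for large $R$ inequality \eqref{eq:rotation} gives $\log\Lambda\le(k+1)\pi$, a contradiction. Thus $z$ is bounded, $w$ is bounded by \eqref{eq:w}, and the solution reaches $\tau$.

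To track a smooth $y_d$ after a prescribed time, blend references as in \cite{Liu}. Take $r=(1-\chi)y(0)+\chi y_d$ and $u=\dot r$, where the smooth function $\chi$ is zero near $0$ and one from the prescribed time onward.\hfill$\square$

\section{References Without Lifts}\label{sec:escape}
Each period of $r_N$ has three parts. A rest brings every internal state close to the origin. A pulse moves this neighborhood far away. A burst of oscillations then drives it to infinity.

\subsection{One amplification step}
\begin{lemma}\label{lem:step}
For each $N\ge2$ there are a smooth $\phi:\R\to[-1,1]$ with compact support in $(0,1)$ and constants $A_0,R_0\ge1$ with the following property. Put $\delta\triangleq e^{-20}/16$ and let $R\ge R_0$. Suppose a solution of \eqref{eq:z} on $[0,\delta R^{-4}]$ satisfies $\rho(0)\ge R$, $a\ge\rho^{4N}/4$, and
\begin{equation}\label{eq:tolerance}
 \bigl|v(t)-A_0R^{1-4N}\phi(R^4t/\delta)\bigr|\le\tfrac12A_0R^{1-4N}.
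\end{equation}
Then $\rho(\delta R^{-4})\ge eR$.
\end{lemma}
\begin{proof}
Let $\phi$ take the values $1,-1,1,-1$ on four successive disjoint intervals of length $1/8$. We call the corresponding time intervals plateaus. Each has length $\delta R^{-4}/8$. By dominated convergence, choose $H\ge2$ with
\begin{equation}\label{eq:H}
 e^{16}\int_0^\pi\frac{d\vartheta}{1+(H-2)\sin\vartheta}<\frac\delta8.
\end{equation}
Set $A_0\triangleq16He^{16N}$ and $R_0\triangleq3A_0$. Then $|v|\le1/2$ and $e^{-4}R\ge2$.

Consider an interval $[s,t]$ on which $\rho$ stays in the band $[e^{-4}R,e^5R]$. By \eqref{eq:angle}, $\dot\theta>0$ whenever $\theta\in\pi\mathbb Z$. Thus the index $i\triangleq\lfloor\theta/\pi\rfloor$ is nondecreasing, and $\theta(t)-\theta(s)>-\pi$. The upper bound in \eqref{eq:spiral} and the choice of $\delta$ give
\begin{equation}\label{eq:loss}
 \log\frac{\rho(t)}{\rho(s)}\ge\theta(t)-\theta(s)-\frac12>-4.
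\end{equation}
So $\rho$ cannot descend from $R$ to $e^{-4}R$, or from $e^5R$ to $eR$. If $\rho\ge e^5R$ at some time, the lemma follows. We may therefore assume that $\rho$ stays in the band throughout.

In the band, $a/\rho-\rho^{-3}\ge\rho^{4N-1}/8$. On a plateau, $v$ has the sign of $\phi$, and
\[
 (a/\rho-\rho^{-3})|v|\ge A_0e^{-4(4N-1)}/16\ge H.
\]
If this sign equals $(-1)^i$, then $v\sin\theta\ge0$. Since $\cos2\theta\ge1-2|\sin\theta|$, equation \eqref{eq:angle} then gives
\[
 \dot\theta\ge e^{-16}R^4\bigl[1+(H-2)|\sin\theta|\bigr].
\]
By \eqref{eq:H}, the index cannot keep the value $i$ throughout a plateau of sign $(-1)^i$. It therefore increases between the start of the first plateau and the end of the second. It increases again between the start of the third and the end of the fourth. The total increase of $\theta$ thus exceeds $\pi$. Now \eqref{eq:loss} gives $\rho(\delta R^{-4})\ge e^{\pi-1/2}R\ge eR$.
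\end{proof}

\subsection{Construction of the reference}
We treat $\Sigma_N$ together with $\Sigma_\infty$ at $y_2\equiv N$. By \eqref{eq:b}, the internal equations of the latter become
\begin{equation}\label{eq:zb}
 \dot z=\kappa P(z,b^2\kappa^{2N},v),\qquad \dot b=\kappa^{-N}-b,
\end{equation}
with $v=y_1$. Statements about $b$ refer only to this system.

\emph{Burst.} Put $R_j\triangleq e^jR_0$, $t_0\triangleq0$, and $t_{j+1}\triangleq t_j+\delta R_j^{-4}$. These times increase to a limit $t_\infty<1/4$. Define
\begin{equation}\label{eq:burst}
 \psi(t)\triangleq\sum_{j\ge0}A_0R_j^{1-4N}\phi\bigl(R_j^4(t-t_j)/\delta\bigr).
\end{equation}
The terms have disjoint supports. On $[t_j,t_{j+1}]$,
\begin{equation}\label{eq:derivatives}
 |\psi^{(i)}|\le C_3R_j^{1-4(N-i)},\qquad 0\le i\le N,
\end{equation}
with $C_3$ independent of $j$. For $i\le N-1$ the right side tends to zero. Hence $\psi\in C^{N-1}(\R)$, and $\psi$ is smooth except at $t_\infty$.

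\emph{Pulse.} Both internal systems are affine in $v$. On $\{z_2=0\}$, the vector field multiplying $v$ is $(1+z_1^2)\,\partial/\partial z_1$. Choose a smooth $\varpi_0\ge0$ with compact support in $(0,1)$ and integral $\arctan(2R_0)$. Apply $v=\varpi$, where $\varpi(t)\triangleq\eta^{-1}\varpi_0(t/\eta)$. In the time $t/\eta$, the drift is multiplied by $\eta$. At $\eta=0$, the rescaled solution from $z=0$, $b=1$ ends at $z=(2R_0,0)$, $b=1$.

By continuous dependence, we may fix a small $\eta>0$ and then $\delta_0\in(0,1)$ with the following property. If $\rho(0)$, $|b(0)-1|$, and $\|v-\varpi\|_{[0,\eta]}$ are all at most $\delta_0$, then
\begin{equation}\label{eq:pulse}
 \rho(\eta)>R_0,\qquad b(\eta)>3/4.
\end{equation}

\emph{Rest.} For $v=0$, inequality \eqref{eq:radial} gives $D^+\rho\le-\rho^3$. Thus $\rho(t)^2\le1/(2t)$ for every initial state, and $\kappa^{-N}\to1$ uniformly. We may therefore fix $L\ge\delta_0^{-2}$ such that, for every $z(0)$ and every $|b(0)|\le2$,
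\begin{equation}\label{eq:rest}
 \rho(L)\le\delta_0,\qquad|b(L)-1|\le\delta_0.
\end{equation}

Set $\tau_N\triangleq L+\eta+1$. Define $r_N$ as the periodic extension of
\[
 r_N(t)\triangleq\varpi(t-L)+\psi(t-L-\eta),\qquad0\le t\le\tau_N.
\]
Let $r_{N,j}$ be the smooth periodic reference obtained by keeping only the terms of \eqref{eq:burst} with index less than $j$.

\subsection{Proof of Theorem~\ref{thm:N}(b) and (c)}
Suppose a trajectory of $\Sigma_N$ has output $r_N$ on $[0,\tau_N]$. By \eqref{eq:rest}, \eqref{eq:pulse}, and repeated use of Lemma~\ref{lem:step},
\begin{equation}\label{eq:growth}
 \rho(L+\eta+t_j)\ge R_j
\end{equation}
for every $j$. This contradicts continuity on $[0,\tau_N]$. The lift of $r_{N,j}$ from the origin exists by part (a) and satisfies \eqref{eq:growth} for that $j$. By \eqref{eq:derivatives}, these references have uniformly bounded $(N-1)$-jets. Thus $\SB_{N-1}$ fails.

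For the upper bound in (c), let $j$ be the first index with $A_0R_j^{1-4N}\le\varepsilon$. Then $|r_{N,j}-r_N|\le\varepsilon$ and $R_j=O(\varepsilon^{-1/(4N-1)})$. By \eqref{eq:linear} and \eqref{eq:derivatives}, the lift of $r_{N,j}$ from the origin has $\|z\|_{[0,\tau_N]}=O(R_j)$.

For the lower bound, put $\varepsilon_0\triangleq\delta_0/(1+4^N)$ and take any trajectory with error at most $\varepsilon\le\varepsilon_0$. If $4^N\varepsilon\rho^{4N-1}>1/2$ at some time, we are done. Otherwise, on $[0,L]$,
\[
 |y|\kappa^{2N}\rho^2\le4^N\varepsilon\max\{1,\rho^{4N+2}\}\le4^N\varepsilon+\rho^3/2.
\]
Then \eqref{eq:radial} gives $D^+\rho\le-\rho^3/2$ whenever $\rho\ge\delta_0$. Since $L\ge\delta_0^{-2}$, we obtain $\rho(L)\le\delta_0$, and \eqref{eq:pulse} applies. Let $j$ be the first index with $\frac12A_0R_j^{1-4N}<\varepsilon$. All earlier steps of the burst satisfy \eqref{eq:tolerance}, so \eqref{eq:growth} holds for this $j$. Finally, $R_j>(A_0/(2\varepsilon))^{1/(4N-1)}$.\hfill$\square$

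\subsection{Proof of Theorem~\ref{thm:inf}(b)}
Suppose the output equals $(r_N,N)$ on a half-line. Since $0<\kappa^{-N}\le1$, equation \eqref{eq:zb} gives $|b|\le2$ at the start of some period. Take that instant as time zero. By \eqref{eq:rest} and \eqref{eq:pulse}, the burst begins with $\rho>R_0$ and $b>3/4$. During the burst $\dot b\ge-b$, so $b\ge\frac34e^{-1/4}>\frac12$. Hence $a=b^2\kappa^{2N}\ge\rho^{4N}/4$. Lemma~\ref{lem:step} gives \eqref{eq:growth} for all $j$, a contradiction.

The same argument applies to the lifts of $(r_{N,j},N)$ from $z=0$, $w=1$, which exist by part (a). Their peaks are at least $R_j$, so $\SB_{N-1}$ fails. Since $N\ge2$ is arbitrary and $\SB_0$ implies $\SB_1$, every $\SB_k$ fails.\hfill$\square$

\section{The Optimal Reference Class}\label{sec:class}
\subsection{Proof of Theorem~\ref{thm:class}(a)}
Let $x$ be the maximal solution of \eqref{eq:inverse} from $x_0$ within $[0,\tau]$. Extend $r$ to a $C^K$ function on $\R$ and convolve it with a mollifier supported in $[0,1/j]$. The value of the result at $t$ depends only on $r$ on $[t-1/j,t]$. Add a polynomial of degree at most $K$ that restores the $K$-jet at $0$, and call the sum $r_j$. The coefficients of this polynomial tend to zero, and $r_j\to r$ in $C^K([0,\tau])$.

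Each pair $(x_0,r_j)$ is compatible and has a lift $x_j$ by Lemma~\ref{lem:Liu}. By continuous dependence, $x_j\to x$ wherever $x$ is defined. In particular, $h(x)=r$.

Suppose $x$ escapes at $t_*\le\tau$. Choose $s<s'<t_*$ with $r\in W^{N,\infty}([s,t_*])$. For large $j$, the $N$-jets of $r_j$ are uniformly bounded on $[s',t_*]$, and the states $x_j(s')$ are bounded. Applied from time $s'$, property $\SB_N$ bounds the $x_j$ uniformly on $[s',t_*]$. Hence $x$ is bounded on $[s',t_*)$, a contradiction.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:class}(b)}
The plant has a clock $p$, which escapes if it keeps running. A second state $q$ integrates the mismatch between $y$ and a stored approximation of $r$. It stops the clock when the mismatch becomes large.

\emph{The stored reference.} Let left $N$-regularity fail at $t_*\in(0,\tau]$. For a compact interval $I$, let $\mathcal W_j(I)$ consist of the $y\in W^{N,\infty}(I)$ with $|(y,\dot y,\ldots,y^{(N)})|\le j$ almost everywhere. This set is compact in $C(I)$. For each $s<t_*$ and each $j$, we have $r\notin\mathcal W_j([s,t])$ for all $t<t_*$ close enough to $t_*$. Otherwise $r$ would belong to $W^{N,\infty}([s,t_*])$.

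We may thus choose $0=s_1<s_2<\cdots$ tending to $t_*$ such that, on $I_j\triangleq[s_j,s_{j+1}]$, the $L^2$ distance $d_j$ from $r$ to $\mathcal W_j(I_j)$ is positive. On $(-\infty,t_*)$, choose a positive smooth $\Gamma$ with $\Gamma\ge9/d_j^2$ on each $I_j$. Then choose a smooth $\tilde r$ on $(-\infty,t_*)$ with
\begin{equation}\label{eq:close}
 \int_0^{t_*}\Gamma|r-\tilde r|^2\,dt\le\frac14.
\end{equation}
Both choices are possible by a partition of unity. The triangle inequality in the weighted $L^2$ norm gives
\begin{equation}\label{eq:far}
 \int_{I_j}\Gamma|y-\tilde r|^2\,dt\ge(3-\tfrac12)^2>4,\qquad y\in\mathcal W_j(I_j).
\end{equation}

\emph{The plant.} Put $c\triangleq1/(3t_*)$. For $p>0$, define
\[
 \sigma(p)\triangleq t_*(1-3/p),\quad
 E(p,y)\triangleq\Gamma(\sigma(p))\,|y-\tilde r(\sigma(p))|^2.
\]
If $\dot p=cp^2$, then $\sigma(p)$ increases at unit speed. Choose smooth functions with values in $[0,1]$ such that
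\begin{itemize}
\item $\chi_1(p,q)$ is one on $\{p\ge3,|q|\le2\}$ and zero outside $\{p>2,|q|<3\}$;
\item $\chi_2(p,q)$ is one on $\{p\ge2,|q|\le3\}$ and zero outside $\{p>1,|q|<4\}$;
\item $\chi_3(q)$ is zero for $|q|\le1$ and one for $|q|\ge2$.
\end{itemize}
With $\chi_2E$ extended by zero, the following plant is smooth on $\R^{m+2}$:
\begin{align*}
 \dot y&=u,\qquad \dot p=-p+\chi_1\,(p+cp^2),\\
 \dot q&=-q+\chi_2\,\bigl(q+c+\chi_3\,cp^2+E(p,y)\bigr).
\end{align*}

\emph{Escape.} For $y=r$ and $(p,q)(0)=(3,0)$, the solution is
\[
 p(t)=\frac{3}{1-t/t_*},\qquad q(t)=ct+\int_0^t\Gamma|r-\tilde r|^2\,ds.
\]
Indeed, \eqref{eq:close} keeps this $q$ in $[0,1]$, so $\chi_1=\chi_2=1$ and $\chi_3=0$. The solution escapes at $t_*$.

\emph{Detectability.} Put $\xi\triangleq(p,q)$. Consider a trajectory with a smooth input, on an interval where $|j^Ny|\le R$, with $|\xi(0)|\le R$. Then $|q|\le\max\{R,4\}$ and $p\ge-R$. The set $\{p\le2\}$ is forward invariant, and $\dot p=-p$ there. So $p>2$ can hold only on an initial interval.

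On that interval, $\dot q\ge\min\{c,3\}$ whenever $q\le3$. Thus $q$ crosses each of the bands $[-3,-2]$, $[-2,2]$, and $[2,3]$ at most once, in this order. It stays at or above $3$ after time $(R+3)/\min\{c,3\}$. Outside the bands, $\dot p=-p$. In each of the two outer bands, $\dot p\le cp^2\le\dot q$, so $p$ gains at most one.

Fix $j\ge R$ with $\sigma^{-1}(s_j)\ge R+1$. In the middle band, $p$ starts at or below $R+1$. If it reached $\sigma^{-1}(s_{j+1})$ there, then $\sigma(p)$ would traverse $I_j$ at unit speed. A time translate of $y$ belongs to $\mathcal W_j(I_j)$, so \eqref{eq:far} would make $q$ gain more than the width of the band. Therefore $p\le\sigma^{-1}(s_{j+1})+1$ throughout.

It follows that $p\le1$ after a time depending only on $R$. From then on $\dot\xi=-\xi$. Hence $|\xi(t)|\le C(R)e^{-t}$ for some continuous increasing $C\ge1$. If $|\xi(0)|\le1$, then $\xi(t)=e^{-t}\xi(0)$. In all cases, therefore, $|\xi(t)|\le C(R)|\xi(0)|e^{-t}$. Take $R=\max\{|\xi(0)|,M\}$ with $M\triangleq\|j^Ny\|_{[0,t]}$ to obtain
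\[
 |\xi(t)|\le C(|\xi(0)|)\,|\xi(0)|e^{-t}+C(M)M.
\]
Since $|y(t)|\le M$, this proves $\SD_N$.\hfill$\square$

\section{Consequences for Feedback Design}\label{sec:feedback}
\subsection{Lyapunov certificates}
In \cite[Prop.~2]{Liu}, the state bound is verified through a proper $C^1$ function $V\ge0$ of the state. For some $k$, some constants $c_0,c_1\ge0$, and some $\alpha\in\Kinf$, this function satisfies
\begin{equation}\label{eq:V}
 \dot V\le c_1V+c_0+\alpha(|j^ky|)
\end{equation}
along all trajectories with smooth inputs. This test has no converse.

\begin{corollary}
For $N\ge2$, the plant $\Sigma_N$ satisfies $\SD_N$ but admits no such $V$ for any $k$.
\end{corollary}
\begin{proof}
The value of $\dot V$ depends only on $(x,u)$. For a constant input, all output derivatives of order two and higher vanish. Testing \eqref{eq:V} at time zero with constant inputs therefore gives the inequality with $k=1$ at every $(x,u)$. Gronwall's inequality yields $\SB_1$, contrary to Theorem~\ref{thm:N}(b).
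\end{proof}

\subsection{Controller order under measurement noise}
By \eqref{eq:linear}, the static law $u=-y$ stabilizes $\Sigma_N$ globally. Robustness to noise may require much more. Consider linear controllers
\begin{equation}\label{eq:controller}
 \dot\zeta=A_c\zeta+B_c(y+\nu),\qquad u=C_c\zeta+D_c(y+\nu),
\end{equation}
where $\zeta\in\R^\ell$, the noise $\nu$ is continuous, and the $(y,\zeta)$ loop is asymptotically stable for $\nu=0$.

\begin{corollary}
Let $N\ge2$. For any controller \eqref{eq:controller} with $\ell\le N-2$ and any $\varepsilon>0$, some noise with $|\nu|\le\varepsilon$ causes finite escape of $\Sigma_N$ from some initial state. Some controller with $\ell=N-1$ makes the closed loop ISS with respect to $\nu$.
\end{corollary}
\begin{proof}
Put $X\triangleq(y,\zeta)$ and let $\mathbf e$ be the first coordinate vector. The linear loop is $\dot X=\mathcal A(X+\mathbf e\nu)$, $y=\mathbf e^\top X$, with $\mathcal A$ Hurwitz. Its transfer function equals $-1$ at zero frequency. It therefore has a relative degree $k\le\ell+1$.

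Suppose $\ell\le N-2$, and put $\psi_j(t)\triangleq\psi(t_j+t)$. This signal vanishes near $0$. From $X(0)=0$, the noise
\[
 \nu=\bigl(\psi_j^{(k)}-\mathbf e^\top\mathcal A^kX\bigr)/(\mathbf e^\top\mathcal A^k\mathbf e)
\]
produces $y=\psi_j$ on $[0,1]$. Extend it by a constant after time $1$. By linearity and \eqref{eq:derivatives}, its supremum tends to zero as $j\to\infty$, because $k\le N-1$. By Lemma~\ref{lem:step}, every solution with $|z(0)|\ge R_j$ escapes before time $1$.

For $\ell=N-1$, take a minimal realization of $-\lambda/(s+1)^{N-1}$. The polynomial $s(s+1)^{N-1}+\lambda$ is Hurwitz for small $\lambda>0$, and $k=N$. Thus $y\in C^N$, and $|j^Ny|$ is bounded by a constant times $|X|+|\nu|$. The linear loop is exponentially ISS. Applying \eqref{eq:linear} on $[0,t/2]$ and then on $[t/2,t]$ gives an estimate of the same kind for $z$.
\end{proof}

\section{Conclusion}
The number of reference derivatives needed for global lifting is not controlled by the inversion order and the dimension. Among detectable polynomial plants with three states and relative degree one, it takes every value $N\ge2$. For one polynomial plant with five states, it is infinite. For a fixed order of the state bound, the lifting theorem extends to left $N$-regular $C^K$ references, and for $K=1$ it extends to no other $C^1$ reference. The degree of $\Sigma_N$ grows with $N$, and $\Sigma_\infty$ is not detectable of any order. We have not determined whether dimension and degree together bound the order of a detectable polynomial plant.

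\appendices
\section{Proof of Theorem~\ref{thm:plane}}
If $d=n$, then $T(x)$ equals $y$ or $(y,\dot y)$ along trajectories. By Lemma~\ref{lem:Liu}, $T$ is a diffeomorphism fixing the origin, so $\SD_1$ holds. The remaining case is $n=2$, $m=d=1$, where $T=h$ and $Dh\,G$ never vanishes. An invertible feedback transformation preserves the state and output trajectories, so we may assume $\dot y=u$.

\emph{Coordinates.} By \eqref{eq:WUD}, constant inputs give forward complete flows. Let $\Phi^\pm_s$ be the flows for $u=\pm1$. The fiber $h^{-1}(0)$ is connected, because for $u=0$ each of its points flows to the origin within it. Let $c>0$ and $h(x)=c$. The path $s\mapsto\Phi_s^+(\Phi_s^-(x))$, $0\le s\le c$, lies in $h^{-1}(c)$ and joins $x$ to the connected set $\Phi_c^+(h^{-1}(0))$. Thus $h^{-1}(c)$ is connected, and the case $c<0$ is symmetric.

No fiber is a circle, since $h$ has no critical point. Each fiber is therefore one nonperiodic orbit of the complete field $J\nabla h/|\nabla h|$. Flowing for time $z$ from the section in Lemma~\ref{lem:Liu} gives a bijective local diffeomorphism of $\R^2$ that fixes the origin. In the resulting global coordinates,
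\[
 \dot y=u,\qquad\dot z=f_0(y,z)+g_0(y,z)u,
\]
and \eqref{eq:WUD} holds with new $\beta,\gamma$. For constant $y$, the scalar solution $z$ is monotone and has $\limsup|z|\le\gamma(|y|)$. Hence
\begin{equation}\label{eq:sign}
 zf_0(y,z)<0\quad\text{if }|z|>\gamma(|y|).
\end{equation}

\emph{Comparison with ramps.} Fix $M>0$. From a point of the strip $|y|\le M$, apply $u=\pm2M$ until $y=\pm M$, and let $W_\pm(y,z)$ be the final value of $z$. These ramp outputs have $N$-jets bounded by $3M$. The functions $W_\pm$ are smooth and constant along their ramps, and $\partial_zW_\pm>0$. Consequently, for any input,
\begin{equation}\label{eq:W}
 \dot W_\pm=(\partial_zW_\pm)\,f_0\,\bigl(1\mp u/(2M)\bigr).
\end{equation}

Take a trajectory with $|j^1y|\le M$, and suppose $z>\gamma(M)$ on $(s,t]$. By \eqref{eq:sign} and \eqref{eq:W}, both $W_+$ and $W_-$ decrease there. One of the two ramps from $(y(s),z(s))$ passes through a point $(y(t),\bar z)$. Monotonicity in $z$ of the corresponding $W_\pm$ gives $z(t)\le\bar z$, and \eqref{eq:WUD} bounds $\bar z$. The case $z<-\gamma(M)$ is symmetric. Restarting at the last time with $|z|\le\gamma(M)$, if there is one, we obtain for all $s\le t$
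\begin{equation}\label{eq:UGS}
 |z(t)|\le\beta\bigl(M+\max\{|z(s)|,\gamma(M)\},0\bigr)+\gamma(3M).
\end{equation}
Put $\tilde\gamma(M)\triangleq\beta(2M+2\gamma(M),0)+\gamma(3M)$. Then
\begin{equation}\label{eq:UGS2}
 |z(t)|\le\beta(2|z(0)|,0)+\tilde\gamma(M).
\end{equation}

\emph{Decay.} Let $|z(0)|\le R$. While $|z|\ge2\gamma(M)$, the state lies in a compact set determined by $R$ and $M$. On each component of this set, $W_+$ is bounded, and \eqref{eq:W} shows that $\dot W_+$ has a fixed sign and is bounded away from zero. So $|z|\le2\gamma(M)$ occurs within a time $t_{R,M}$ depending only on $R$ and $M$. We take $t_{R,M}=0$ if $2\gamma(M)\ge R$. By \eqref{eq:UGS}, $|z(t)|\le\tilde\gamma(M)$ for $t\ge t_{R,M}$.

Given $\varepsilon>0$, choose an integer power $M_\varepsilon$ of two with $\tilde\gamma(M_\varepsilon)\le\varepsilon$. For a trajectory with $\|j^1y\|_{[0,t]}=M_0$, let $M$ be the least power of two that is at least $\max\{M_0,M_\varepsilon\}$. Only finitely many such $M$ have $t_{R,M}\ne0$. Hence $|z(t)|-\tilde\gamma(2M_0)\le\varepsilon$ once $t$ exceeds a time depending only on $R$ and $\varepsilon$. By \eqref{eq:UGS2}, the same difference never exceeds $\beta(2R,0)$. These two uniform bounds imply, by the standard construction of comparison functions, that it is dominated by a $\KL$ function of $(|z(0)|,t)$. This proves $\SD_1$.\hfill$\square$

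\end{document}
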